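\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\eps}{\varepsilon}
\newcommand{\li}{\lambda_{\rm init}}
\newcommand{\lt}{\lambda_{\rm term}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Global convergence of neural Stein critics\\ with staged $L^2$-regularization}
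\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A neural Stein critic estimates the difference between the scores of a model and of the data. It can be trained with an $L^2$ penalty whose weight starts large and is then lowered, but existing theory covers only the first, lazy stage. We analyze the whole run for a two-layer critic with absolute-value activation. The optimal critic may be any finite network of this form, with arbitrary directions and signs, and the data need not be Gaussian. We prove that gradient flow from random initialization converges to zero error at a finite width that does not depend on the desired accuracy. If the weight is lowered to zero, the network also recovers the neurons of the optimal critic and its minimal norm, at rate $O(t^{-1/2})$. With $n$ samples the squared error is $O(n^{-1/3})$ at all late times. The constants depend on the dimension, but these exponents do not. The main step is a gradient inequality that holds below a fixed error level, for every width and every size of the weights. It shows that the teacher--student loss has no spurious stationary point below that level.
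\end{abstract}

{\small{\bf Keywords:} Stein Discrepancy, Lazy Training, Feature Learning, Teacher--Student Networks, Global Convergence}

\section{Introduction}

Comparing a probabilistic model with data requires a measure of their discrepancy, and preferably an indication of where it lies. The Stein discrepancy \cite{gorham} provides both through a vector field called the critic, and it does not need the normalizing constant of the model. When the critic is a neural network trained with an $L^2$ penalty, its target is the difference between the model score and the data score \cite{hu,grathwohl}. Whether training finds this target is a question of non-convex optimization.

Repasky, Cheng and Xie \cite{rcx} observed that the penalty weight $\lambda$ acts as an output scale. A large $\lambda$ produces lazy training \cite{cob}, in which the network follows its initial Neural Tangent Kernel (NTK) \cite{jacot}. They proposed to start with a large $\lambda$ and decrease it in stages. They proved that the first stage learns the part of the optimal critic lying in the leading eigenspaces of the NTK, and asked for a convergence guarantee when $\lambda$ decreases.

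The difficulty is common to much of neural network theory. Once the neurons move, the kernel can degenerate. Even when the target is itself a small network, the loss has spurious local minima \cite{safran}. A small error at the end of the lazy stage does not obviously help, because the lazy solution is far from the target in parameter space: it has a large norm and spreads its weight over many neurons that partly cancel.

We show that a small error does suffice. In summary, the contributions are the following.
\begin{enumerate}
\item For every finite two-layer target we prove a gradient inequality on a whole sublevel set of the error (Theorem \ref{thm:grad}). The level does not depend on the width or on the norm of the trained network. No orthogonality, sign or non-degeneracy condition is imposed on the target.
\item We deduce that the schedule of \cite{rcx}, with mild and sufficiently long stages, converges to the optimal critic at finite width for every terminal weight (Theorem \ref{thm:staged}). Annealing to zero also identifies the neurons of the target, with an error proportional to the current annealing rate (Theorem \ref{thm:anneal}).
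\item We extend the result to the empirical Stein loss, with no early stopping (Theorem \ref{thm:sample}). In dimension $d>10$ the resulting rate is faster than any kernel critic can achieve on these targets (Proposition \ref{prop:kernel}).
\end{enumerate}
The population results apply equally to least-squares regression on a teacher network. The constants come from a compactness argument and are not explicit, so we do not claim a width polynomial in $d$.

\subsection{Related works}

For infinitely wide two-layer networks, Chizat and Bach \cite{cb} proved that gradient flow reaches a global minimizer provided that it converges. The recent extension \cite{petit} also assumes convergence. Chizat \cite{chizat} obtained finite-width guarantees for a regularized problem with a non-degenerate solution, when the directions of the neurons are trained much more slowly than their magnitudes. Other global results in the teacher--student setting concern a single teacher neuron \cite{xudu}, or orthogonal teacher neurons and modified updates \cite{lmz,akiyama}.

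The closest results are the local theories of Zhou, Ge and Jin \cite{zgj} and Zhou and Ge \cite{zg}, both for Gaussian inputs. The first proves a gradient inequality below a width-independent level for absolute-value networks whose output weights are all positive, so that neurons cannot cancel. The second allows both signs. It requires the weight-decay objective to be close to its minimum, which forces a nearly minimal norm, and it reaches that region by a layer-wise procedure. Their thresholds are explicit, unlike ours, but their hypotheses exclude the networks produced by lazy training. We take from them the descent direction that moves each neuron toward a nearby teacher neuron, and the use of test functions to find such neurons. The new part is the estimate of the remainder. We bound it from one side by the squared error itself, however much cancellation the network contains.

For a homogeneous network, lowering $\lambda$ is equivalent to weight decay; compare the equivalence for learning rates in \cite{liarora}. Training with a large initialization and a small weight decay is studied in \cite{lyu,boursier}. For general networks these works identify the limit as a first-order critical point of the minimum-norm problem. In our setting we show that the limit is a global solution.

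The spectral description of two-layer networks on the sphere is standard \cite{groemer,bach}. Our remainder estimate combines it with two classical ideas from partial differential equations: testing against a dilation \cite{pohozaev}, and bounding the variation of a singular energy along a vector field by a commutator, as in \cite{serfaty}.

\subsection{Notation}

We write $|\cdot|$ for Euclidean norms, $\Sp$ for the unit sphere of $\R^d$, $d\ge2$, and $d\sigma$ for its surface measure. For vector fields, $\langle \mathbf v,\mathbf w\rangle_p=\E_{x\sim p}\,\mathbf v(x)\cdot\mathbf w(x)$ and $\|\mathbf v\|_p^2=\langle \mathbf v,\mathbf v\rangle_p$. The norm $\|\cdot\|_{\rm Lip}$ includes the supremum norm. Positive constants $c,C$ may change from line to line. Unless stated otherwise they depend only on the densities $p$ and $q$, and never on the width, the schedule or the sample size.

\section{Background}

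\subsection{$L^2$ Stein critic}

Let $p$ be the data density and $q$ the model density on $\R^d$, with scores $\bs_p=\nabla\log p$ and $\bs_q=\nabla\log q$. The Stein operator is $T_q\ff=\bs_q\cdot\ff+\nabla\cdot\ff$, and the scaleless optimal critic is $\ff^*=\bs_q-\bs_p$.

\begin{assumption}\label{a:p}
The densities are positive and $C^1$, and $|x|$, $\bs_p$, $\bs_q$ belong to $L^2(p)$. The angular weight
\[
\omega(x)=\frac12\int_0^\infty z^{d+1}\big(p(zx)+p(-zx)\big)\,dz,\qquad x\in\Sp,
\]
is positive and $C^1$.
\end{assumption}

For Lipschitz $\ff$, integration by parts gives $\E_pT_q\ff=\langle\ff^*,\ff\rangle_p$. Hence
\begin{equation}\label{eq:loss}
\mathcal L_\lambda[\ff]:=\E_{x\sim p}\Big(-T_q\ff+\frac\lambda2|\ff|^2\Big)=\frac1{2\lambda}\Big(\|\lambda\ff-\ff^*\|_p^2-\|\ff^*\|_p^2\Big).
\end{equation}

\begin{assumption}\label{a:f}
For some $K\ge1$, $\ff^*(x)=\sum_{k=1}^Kc_k|u_k\cdot x|$, where $c_k\in\R^d\setminus\{0\}$, $u_k\in\Sp$, and $u_k\ne\pm u_l$ for $k\ne l$.
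\end{assumption}

Both assumptions are in force throughout, and we set $B^*=\sum_k|c_k|$. The number $K$ may exceed $d$. An example is a Gaussian model $q=N(0,I)$ for data that are skewed along unknown directions:
\begin{equation}\label{eq:example}
p(x)\propto\exp\Big(-\frac12|x|^2-\frac12\sum_k\kappa_k(u_k\cdot x)|u_k\cdot x|\Big),\qquad\sum_k|\kappa_k|<1 .
\end{equation}
Here $c_k=\kappa_ku_k$.

\subsection{The cosine transform}

For a finite even measure $\rho$ on $\Sp$, scalar or $\R^d$-valued, let $\calC\rho(x)=\int|w\cdot x|\,d\rho(w)$. On spherical harmonics of even degree $\ell$, the operator $\calC$ is multiplication by
\begin{equation}\label{eq:eig}
\mu_\ell=(-1)^{\ell/2-1}\pi^{(d-2)/2}\frac{\Gamma((\ell-1)/2)}{\Gamma((\ell+d+1)/2)},\qquad|\mu_\ell|\asymp(1+\ell)^{-s},\qquad s:=\frac{d+2}2;
\end{equation}
see \cite[Section 3.4]{groemer}. Even, 1-homogeneous fields satisfy $\|\br\|_p^2=\int_\Sp|\br|^2\omega\,d\sigma$. Therefore $\|\calC\rho\|_p$ is equivalent to the Sobolev norm $\|\rho\|_{H^{-s}(\Sp)}$, and
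\begin{equation}\label{eq:test}
\Big|\int\psi\,d\rho\Big|\le C\|\psi\|_{H^s}\|\calC\rho\|_p\qquad\text{for smooth }\psi .
\end{equation}

\section{Method}

\subsection{Neural Stein critic}

The critic is the two-layer network
\[
\ff(x,\theta)=\sum_{j=1}^ma_j|w_j\cdot x|,\qquad\theta=(a_j,w_j)_{j\le m},\quad a_j,w_j\in\R^d .
\]
Each unit is a tied pair of ReLUs. At initialization $a_j=0$, and the vectors $\sqrt m\,w_j$ are independent and uniform on $\Sp$. Both layers are trained together, at the same rate:
\begin{equation}\label{eq:gf}
\dot\theta(t)=-\partial_\theta\mathcal L_{\lambda(t)}[\ff(\cdot,\theta(t))].
\end{equation}

\subsection{Staged-$\lambda$ regularization}

The schedule of \cite{rcx}, with decay factor $\beta\in(0,1)$ and stage length $\tau$, is
\begin{equation}\label{eq:staged}
\lambda(t)=\max\{\li\,\beta^{\lfloor t/\tau\rfloor},\,\lt\}.
\end{equation}
We also consider continuous schedules that decrease to zero. These have $\lambda=\li$ on $[0,1]$ and
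\begin{equation}\label{eq:smooth}
\lambda(t)=\li\exp\Big(-\int_1^t\gamma\Big)\quad(t\ge1),\qquad\gamma\in C^1,\quad\gamma>0,\quad-\gamma^3\le\dot\gamma\le0 .
\end{equation}
We call $\gamma$ the annealing rate and write $\gamma_1=\gamma(1)$. A constant $\gamma$ gives exponential decay. Another admissible choice is $\gamma(t)=(\gamma_1^{-2}+t-1)^{-1/2}$.

\subsection{Evaluation metrics}

Define the scaleless parameters $\phi=(A,W)=\sqrt\lambda\,\theta$ and the directions $\hat w_j=W_j/|W_j|$. The scaleless critic, its residual and its error are
\[
\bg=\lambda\ff=\sum_jA_j|W_j\cdot x|,\qquad\br=\ff^*-\bg,\qquad\eps=\|\br\|_p .
\]
Let $I_k$ be the set of $j$ for which $\pm u_k$ is the target direction nearest to $\hat w_j$, with ties broken arbitrarily. Put
\[
M=\frac12|\phi|^2,\qquad D=\sum_k\sum_{j\in I_k}|W_j|^2\big(1-(\hat w_j\cdot u_k)^2\big).
\]
The \emph{recovery error} is
\[
\calE=D+\sum_k\Big|\sum_{j\in I_k}A_j|W_j|-c_k\Big|+|M-B^*| .
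\]
It is small when the weight of the hidden layer is concentrated along the directions $\pm u_k$, each group of neurons carries the right coefficient, and the norm is close to $B^*$. Since $\calC$ is injective on even measures, $B^*$ is the least value of $M$ among all networks representing $\ff^*$.

\section{Theory of staged training}

All proofs are in Section \ref{sec:proofs}.

\subsection{Evolution of the scaleless critic}

Let $R(\phi)=\eps^2/2$ and $F_\gamma(\phi)=R(\phi)+\frac\gamma4|\phi|^2$. Both are $C^1$ on the set where all $W_j\ne0$.

\begin{lemma}\label{lem:evol}
Along \eqref{eq:gf}, $\dot\phi=-\nabla F_\gamma(\phi)$ with $\gamma=-\dot\lambda/\lambda$, wherever $\lambda$ is differentiable. Moreover,
\begin{equation}\label{eq:cons}
|W_j|^2-|A_j|^2=\lambda/m\qquad\text{for all $j$ and $t$.}
\end{equation}
\end{lemma}

To treat population and empirical training together, we call a locally absolutely continuous path \emph{$\zeta$-accurate} if it starts from $\sqrt{\li}\,\theta(0)$, satisfies \eqref{eq:cons}, and obeys
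\begin{equation}\label{eq:pert}
\dot\phi=-\nabla F_\gamma(\phi)+\xi,\qquad|\xi|\le\zeta|\phi|(1+|\phi|^2),\qquad\text{for almost every }t .
\end{equation}
Population training is the case $\zeta=0$.

\subsection{A gradient inequality at every width}

Write $\Delta=F_\gamma-\gamma B^*/2$ for the excess of $F_\gamma$ over its value at a minimum-norm representation of $\ff^*$.

\begin{theorem}\label{thm:grad}
There are $\eps_0\in(0,1]$ and $C_0$, depending only on $p$ and $\ff^*$, with the following property. Let $m\ge1$ and $\gamma\in[0,1]$. Let $\phi$ satisfy $W_j\neq0$ and $|A_j|\le|W_j|$ for all $j$, and suppose $\eps\le\eps_0$. Then
\begin{equation}\label{eq:grad}
\Delta\le C_0\,|\phi|\,|\nabla F_\gamma(\phi)|+C_0\gamma^2 .
\end{equation}
In addition,
\begin{equation}\label{eq:coercive}
M-B^*\ge-C_0\eps,\qquad\eps^2+\gamma\calE\le C_0(\Delta_++\gamma^2).
\end{equation}
\end{theorem}

\begin{remark}[A gap in the critical values]
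For $\gamma=0$, \eqref{eq:grad} reads $R\le C_0|\phi||\nabla R|$. Rescaling a neuron to $(A_j/z,zW_j)$, $z>0$, preserves the network and the stationarity of $R$, so the condition $|A_j|\le|W_j|$ can always be arranged. Thus, at every width, $R$ has no stationary point with nonzero hidden weights and $0<\eps\le\eps_0$.
\end{remark}

It is essential that $\eps_0$ does not depend on $|\phi|$. The lazy stage can reach a prescribed error only by taking $|\phi|^2\approx\li$ large, so a threshold that shrank with the norm might never be reached.

The theorem rests on an estimate for one direction $u\in\Sp$. Write $w_1=w\cdot u$ and $w'=w-w_1u$, and likewise for $x$. The linearization of $|w\cdot x|$ at $w$, evaluated at the projection $w_1u$, is $w_1x_1\sign(w\cdot x)$. The exact value there is $|w_1x_1|$. For $\br=\calC\rho$ and an even cutoff $\chi$, the total linearization error is
\begin{equation}\label{eq:E}
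E_\chi\br(x)=\int\chi(w)\big[w_1x_1\sign(w\cdot x)-|w_1x_1|\big]\,d\rho(w).
\end{equation}
The operator $E_\chi$ loses one derivative, so $\|E_\chi\br\|_p$ is not bounded by a multiple of $\|\br\|_p$. Its quadratic form, however, can be bounded from above.

\begin{proposition}\label{prop:key}
Fix $u\in\Sp$, $\delta>0$ and a neighborhood of $\{\pm u\}$. There is a finite family of smooth even functions $\chi:\Sp\to[0,1]$, supported in that neighborhood and equal to one near $\pm u$, with the following property. For every finite even $\R^d$-valued measure $\rho$, some $\chi$ in the family satisfies
\[
\langle\br,E_\chi\br\rangle_p\le\delta\|\br\|_p^2,\qquad\br=\calC\rho .
\]
\end{proposition}

\subsection{Convergence under decreasing $\lambda$}

The first stage brings the error below the threshold of Theorem \ref{thm:grad}.

\begin{lemma}\label{lem:lazy}
There is an event $\Omega_m$, determined by the initialization and of probability at least $1-Ke^{-cm}$, on which the following holds. If $\lambda=\li\ge C$ on $[0,1]$ and $\zeta\li^{3/2}\le c$, then every $\zeta$-accurate path satisfies $\eps(1)^2\le\eps_0^2/8$ and $|\phi(1)|^2\le4\li$.
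\end{lemma}

\begin{theorem}\label{thm:staged}
Let $\li\ge C$, $1-c\le\beta<1$ and $0<\lt\le\li$. There is $\tau_0$, depending on $(p,q,\li,\lt,\beta)$ but not on $m$, such that on $\Omega_m$ and for all $\tau\ge\tau_0$, the flow \eqref{eq:gf} with schedule \eqref{eq:staged} satisfies
\[
\lim_{t\to\infty}\|\lambda(t)\ff(\cdot,\theta(t))-\ff^*\|_p=0 .
\]
\end{theorem}

When $\lambda$ decreases to zero we obtain a rate, and the parameters are identified as well.

\begin{theorem}\label{thm:anneal}
Consider a schedule \eqref{eq:smooth} with $\li\ge C$ and $\gamma_1\li\le c$, and let $0\le\zeta\le c\inf_{t\ge1}\gamma(t)^2$. On $\Omega_m$, every $\zeta$-accurate path satisfies
\[
\eps(t)+\calE(t)\le C\gamma(t)\qquad\text{for all }t\ge\gamma_1^{-2}.
\]
In particular, population training with $\gamma(t)=(\gamma_1^{-2}+t-1)^{-1/2}$ gives $\eps(t)+\calE(t)\le Ct^{-1/2}$ for these $t$.
\end{theorem}

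\begin{remark}[The roles of the two stages]
Theorem \ref{thm:staged} includes $\lt=\li$. So a large fixed weight also drives the population error to zero eventually. It does not give $\calE\to0$. By \eqref{eq:cons},
\[
M^2-\lambda^2/4=|A|^2|W|^2\ge\Big(\sum_j|A_j||W_j|\Big)^2\ge(B^*-\calE)_+^2,
\]
and therefore $\calE\to0$ requires $\lambda\to0$.
\end{remark}

\begin{remark}[Regression]
The results above use the Stein loss only through \eqref{eq:loss}. They hold with the same proofs for least-squares regression on any teacher $\sum_kc_k|u_k\cdot x|$, in any output dimension, whenever $\omega$ is positive and $C^1$.
\end{remark}

\subsection{Training with finite samples}

The divergence $\nabla\cdot\ff=\sum_j(a_j\cdot w_j)\sign(w_j\cdot x)$ jumps as a function of $w_j$, so differentiating it sample by sample would give a biased gradient. We replace it by its average over $N(x,b^2I)$,
\[
\dv_b\ff(x)=\sum_j(a_j\cdot w_j)\erf\big(\hat w_j\cdot x/(\sqrt2\,b)\big),\qquad b=n^{-1/6}.
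\]
Given independent samples $x_1,\dots,x_n\sim p$, the empirical loss is
\begin{equation}\label{eq:emp}
\hat L_\lambda(\theta)=\frac1n\sum_{i=1}^n\Big(-\bs_q\cdot\ff-\dv_b\ff+\frac\lambda2|\ff|^2\Big)(x_i).
\end{equation}
Its gradient is computed by the chain rule, with any value in $[-1,1]$ for $\sign(0)$. The resulting differential inclusion has solutions \cite[Chapter 2]{aubin}, and our result holds for all of them.

\begin{assumption}\label{a:n}
$\E_p(|x|^4+|\bs_q|^4)<\infty$, and the third distributional derivatives of $p$ are measures with $\int(1+|x|)\,d|\nabla^3p|<\infty$.
\end{assumption}

The example \eqref{eq:example} satisfies this assumption.

\begin{lemma}\label{lem:conc}
Under Assumption \ref{a:n}, with probability at least $1-\delta$, every gradient flow of \eqref{eq:emp} with a schedule \eqref{eq:smooth}, at every width, is $\zeta$-accurate with $\zeta=C\delta^{-1}n^{-1/3}$.
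\end{lemma}

Combining the lemma with Theorem \ref{thm:anneal} gives the finite-sample result.

\begin{theorem}\label{thm:sample}
Suppose Assumption \ref{a:n} holds. Train on \eqref{eq:emp} with $\li\ge C$ and a constant annealing rate satisfying $C\delta^{-1/2}n^{-1/6}\le\gamma\le c/\li$. With probability at least $1-\delta-Ke^{-cm}$,
\[
\sup_{t\ge\gamma^{-2}}\big(\eps(t)+\calE(t)\big)\le C\gamma .
\]
For the smallest admissible $\gamma$, the squared error is at most $C\delta^{-1}n^{-1/3}$.
\end{theorem}

The constants need not be known in advance. For fixed $\delta$, the choices $\li=\log n$ and $\gamma=n^{-1/6}\log n$ are admissible for all large $n$, and any width $m\to\infty$ may be used.

\section{Applications to testing and model evaluation}

\subsection{Goodness-of-fit testing}

Given the trained critic, reject $H_0:p=q$ when the average of $T_q\bg$ over $n_{\rm GoF}$ fresh samples exceeds its $(1-\alpha)$-quantile under $q$. This test has level $\alpha$. Its power does not deteriorate as training continues.

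\begin{corollary}\label{cor:gof}
Suppose also that $\E_q(|x|^4+|\bs_q|^4)<\infty$. On the event of Theorem \ref{thm:sample}, for each $t\ge\gamma^{-2}$ and $n_{\rm GoF}\ge C/\alpha$, the test has power at least $1-C/n_{\rm GoF}$.
\end{corollary}

\subsection{Comparison with kernel critics}

For model evaluation one wants $\ff^*$ itself, and the directions $u_k$ in which the model is wrong. Theorem \ref{thm:sample} provides both. The standard width argument \cite{barron} shows that a fixed feature space is much slower in high dimension.

\begin{proposition}\label{prop:kernel}
Let $p=N(0,I)$ and $q_u\propto p\exp((u\cdot x)|u\cdot x|/4)$, so that $\ff^*_u=u|u\cdot x|/2$. For $u$ uniform on $\Sp$ and every space $\mathcal H\subset L^2(p)$ of vector fields of dimension $N\ge1$,
\[
\E_u\inf_{\mathbf h\in\mathcal H}\|\mathbf h-\ff_u^*\|_p^2\ge c_dN^{-3/(d-1)} .
\]
\end{proposition}

The linearized network has $N\le2md$, so its average error stays positive at every finite width. A critic spanned by the sections of a fixed kernel and their first derivatives at $n$ samples has $N\le nd(d+1)$. Its average squared error is at least of order $n^{-3/(d-1)}$, which exceeds $n^{-1/3}$ when $d>10$. By rotational symmetry, the constants in Theorem \ref{thm:sample} are the same for all $u$.

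\section{Discussion}

The two stages of training have distinct tasks. The lazy stage only has to reach a fixed accuracy. From there Theorem \ref{thm:grad} keeps the network from getting stuck, however far its kernel moves, and annealing removes the superfluous weight.

Several questions remain. The threshold $\eps_0$ is not explicit, and our argument needs initial neurons near each target direction, which takes a width exponential in $d$. A dimension-free threshold would be the main step toward polynomial width. The analysis covers bias-free two-layer networks with absolute-value activation, and not the deeper smooth networks used in the experiments of \cite{rcx}. We have not shown that the schedules or the exponents in $t$ and $n$ are optimal.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:key}}

We use the standard facts (F1)--(F4) on pseudodifferential operators listed in Appendix \ref{app}. Operators act on vector fields coordinatewise.

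Let $\mathsf N$ act as multiplication by $\ell$ on spherical harmonics of degree $\ell$, and let $U=e^{i\pi\mathsf N/2}$. By \eqref{eq:eig} and (F1), $\calC=UP$ on even distributions, where $P$ is an invertible self-adjoint pseudodifferential operator of order $-s$ whose principal symbol is a nonzero real multiple of $|\eta|^{-s}$. We use the formula $\calC=UP$ to extend $\calC$ to all distributions.

Let $Z=X+X_0$, where $X$ is a smooth real vector field on $\Sp$ with $X(-w)=-X(w)$, and $X_0$ is a smooth real even function. Its adjoint is $Z^*=-X-\dv X+X_0$. For $\br=\calC\rho$ define
\[
T_Z\br(x)=\int Z_w|w\cdot x|\,d\rho(w).
\]
Pairing with smooth even functions of $x$ shows that $T_Z=\calC Z^*\calC^{-1}$. Note that $\br$ is Lipschitz when $\rho$ is a finite measure.

\begin{lemma}\label{lem:form}
For every real Lipschitz function $\varpi$ on $\Sp$,
\[
\Big|\int_\Sp\varpi\;\br\cdot T_Z\br\,d\sigma\Big|\le C_Z\|\varpi\|_{\rm Lip}\|\br\|_{L^2(\Sp)}^2 .
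\]
\end{lemma}

\begin{proof}
By (F2), $T_Z=UPZ^*P^{-1}U^*$ has order one and a purely imaginary principal symbol. Hence $T_Z+T_Z^*$ is bounded on $L^2$. The integral is half the quadratic form of
\[
\varpi T_Z+T_Z^*\varpi=[\varpi,T_Z]+(T_Z+T_Z^*)\varpi,
\]
and (F4) bounds the commutator.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
Let $\vartheta>0$ be small. Since $\int_0^1dz/z=\infty$, there is a smooth $\chi_*:[0,\infty)\to[0,1]$ that equals one near $0$, vanishes on $[1,\infty)$, and satisfies $|z\chi_*'(z)|\le\vartheta$. For $0<h\le1$ put
\[
\chi_h(w)=\chi_*\Big(\frac{|w'|}{h|w_1|}\Big),\qquad Q_h(\br)=\langle\br,E_{\chi_h}\br\rangle_p,
\]
with $\chi_h=0$ where $w_1=0$. Take $X=\chi_hw_1(u-w_1w)$ and $X_0=\chi_hw_1^2$. Then $Z_w|w\cdot x|=\chi_hw_1x_1\sign(w\cdot x)$, so
\begin{equation}\label{eq:ET}
E_{\chi_h}\br=T_Z\br-|x_1|\int\chi_h|w_1|\,d\rho .
\end{equation}
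By \eqref{eq:test}, the last term is a bounded finite-rank operator on $L^2$. So Lemma \ref{lem:form} also holds with $E_{\chi_h}$ in place of $T_Z$, and $Q_h$ extends to a bounded quadratic form on the even fields in $L^2(\Sp)$.

\medskip\noindent
\underline{Step 1: weakly null sequences.}
We claim that $\vartheta$ and $h_0$ can be chosen so that, for each $h\le h_0$,
\begin{equation}\label{eq:ess}
\br_n\rightharpoonup0,\quad\limsup_n\|\br_n\|_p\le1\qquad\Longrightarrow\qquad\limsup_nQ_h(\br_n)\le\delta/2 .
\end{equation}
Let $\varpi$ be smooth and even, with $\|\varpi-\omega\|_{C^1}\le\frac12\min\omega$. By (F2), $\calK=\calC^*\varpi\,\calC$ has order $-2s$ and principal symbol
\[
k(w,\eta)=c_d|\eta|^{-2s}\varpi(\eta/|\eta|)>0 .
\]
For smooth $\br=\calC\rho$ we have
\[
\int\varpi|\br|^2d\sigma=\langle\calK\rho,\rho\rangle,\qquad\int\varpi\,\br\cdot T_Z\br\,d\sigma=\frac12\langle(Z\calK+\calK Z^*)\rho,\rho\rangle,
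\]
and these identities extend by continuity to $\br\in L^2$. The operator
\[
Z\calK+\calK Z^*=[X,\calK]+X_0\calK+\calK(X_0-\dv X)
\]
has order $-2s$. In local coordinates $y$ its principal symbol is
\begin{equation}\label{eq:symbol}
X\cdot\partial_yk-\sum_{i,l}\eta_i\,\partial_{y_l}X^i\,\partial_{\eta_l}k+(2X_0-\dv X)k .
\end{equation}
This vanishes off the support of $\chi_h$. Near either of $\pm u$ use $y=w'\in\R^{d-1}$. On the support we have $|y|\le h$, $|y||\nabla\chi_h|\le2\vartheta$, and $X=-\chi_h(1-|y|^2)y$. Therefore
\[
|X|\le h,\quad\partial_yX=-\chi_hI+O(\vartheta+h),\quad\dv X=-(d-1)\chi_h+O(\vartheta+h),\quad X_0=\chi_h+O(h).
\]
Also $\eta\cdot\partial_\eta k=-2sk$ and $|\partial_yk|+|\eta||\partial_\eta k|\le Ck$, where $C$ depends only on $d$ and $\omega$. Thus \eqref{eq:symbol} equals
\[
\big[(-2s+2+d-1)\chi_h+O(\vartheta+h)\big]k=\big[-\chi_h+O(\vartheta+h)\big]k .
\]
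Choose $\vartheta$ and $h_0$ so that this is at most $\delta k/2$ for $h\le h_0$, and so that these $\chi_h$ are supported in the given neighborhood. The choice does not depend on $\varpi$.

The operator $\delta\calK-(Z\calK+\calK Z^*)$ now has a positive principal symbol. By (F3),
\[
\int\varpi\,\br\cdot T_Z\br\,d\sigma\le\frac\delta2\int\varpi|\br|^2d\sigma+C_{h,\varpi}\|\rho\|_{H^{-s-1/2}}^2 .
\]
Along a weakly null sequence the last term tends to zero, because $H^{-s}$ embeds compactly in $H^{-s-1/2}$. The finite-rank term in \eqref{eq:ET} also tends to zero. Finally let $\varpi\to\omega$ in $C^1$. By Lemma \ref{lem:form} the quadratic forms converge in norm, which gives \eqref{eq:ess}.

\medskip\noindent
\underline{Step 2: a fixed field.}
We claim that
\begin{equation}\label{eq:fixed}
\lim_{h\to0}Q_h(\br)=0\qquad\text{for every even }\br\in L^2(\Sp).
\end{equation}
First let $\br=\calC\rho$ with $\rho$ a finite measure. Put $S_hx=hx_1u+x'$ and $\br_h=\br\circ S_h$. We have $w\cdot S_hx=S_hw\cdot x$ and $\chi_h(w)=\chi_1(S_hw)$, where the cutoffs are 0-homogeneous. The bracket in \eqref{eq:E} is 1-homogeneous in $w$, so
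\[
(E_{\chi_h}\br)\circ S_h=E_{\chi_1}\br_h .
\]
The bracket vanishes unless $|w_1x_1|\le|w'||x'|$. Hence $E_{\chi_1}\br_h$ is supported in $\{|x_1|\le|x'|\}$.

Parametrize rays by $x=zu+e$, with $z\in\R$ and $e$ a unit vector orthogonal to $u$. Then $d\sigma=(1+z^2)^{-d/2}dz\,de$. For a 2-homogeneous function $H$ this gives
\[
\int_\Sp H\,d\sigma=\iint H(zu+e)(1+z^2)^{-s}dz\,de .
\]
Substituting $hz$ for $z$, we find
\[
Q_h(\br)=h\int_\Sp\varpi_h\;\br_h\cdot E_{\chi_1}\br_h\,d\sigma,\qquad\varpi_h=\psi_0(z)\,\omega(hzu+e)\Big(\frac{1+z^2}{1+h^2z^2}\Big)^s .
\]
Here $\omega$ is extended 0-homogeneously, and $\psi_0$ is a smooth cutoff equal to one on $[-1,1]$ and supported in $[-2,2]$. The norms $\|\varpi_h\|_{\rm Lip}$ are bounded uniformly in $h\le1$. Lemma \ref{lem:form}, applied to the single operator $E_{\chi_1}$, yields
\[
|Q_h(\br)|\le Ch\|\br_h\|_{L^2(\Sp)}^2=C\int_\Sp|\br|^2\Big(\frac{1+z^2}{1+z^2/h^2}\Big)^sd\sigma,
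\]
with $C$ independent of $h$. By density the inequality holds for all even $\br\in L^2$. The last factor is at most one and tends to zero for $z\neq0$, so dominated convergence gives \eqref{eq:fixed}.

\medskip\noindent
\underline{Step 3: a finite family suffices.}
Suppose that no family $\{\chi_{h_0/i}:1\le i\le n\}$ has the stated property. Then there are $\br_n$ with $\|\br_n\|_p=1$ and $Q_{h_0/i}(\br_n)>\delta$ for all $i\le n$. Pass to a subsequence with $\br_n\rightharpoonup\br$. Then $\|\br_n-\br\|_p^2\to1-\|\br\|_p^2\le1$. For fixed $h=h_0/i$, boundedness of the form gives
\[
Q_h(\br_n)=Q_h(\br)+Q_h(\br_n-\br)+o(1).
\]
By \eqref{eq:ess}, $Q_{h_0/i}(\br)\ge\delta/2$ for every $i$. This contradicts \eqref{eq:fixed}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:grad}}

Let $\rho$ be the even part of $\sum_kc_k\delta_{u_k}-\sum_jA_j|W_j|\delta_{\hat w_j}$, so that $\br=\calC\rho$. Put $G=|\nabla F_\gamma(\phi)|$ and
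\[
V(w)=\E_p\big[\br(x)|w\cdot x|\big]\in\R^d .
\]
The map $V$ is even, 1-homogeneous, $C^1$ away from the origin, and $C\eps$-Lipschitz. Writing $V'$ for its Jacobian,
\begin{equation}\label{eq:partials}
\nabla_{A_j}F_\gamma=-V(W_j)+\frac\gamma2A_j,\qquad\nabla_{W_j}F_\gamma=-V'(\hat w_j)^TA_j+\frac\gamma2W_j .
\end{equation}
For $u,w\in\Sp$, the function $|w\cdot x|-(w\cdot x)\sign(u\cdot x)$ on $\Sp$ is bounded by $2|w-u|$ and is supported on a wedge of measure at most $C|w-u|$. By Cauchy--Schwarz,
\begin{equation}\label{eq:taylor}
|V(w)-V(u)-V'(u)(w-u)|\le C\eps|w-u|^{3/2}.
\end{equation}

\medskip\noindent
\underline{Step 1: neurons near each target direction.}
Let $\varrho=C_1\eps^{2/3}$. We will take $\eps_0$ so small that the caps of radius $\varrho$ around the points $\pm u_k$ are disjoint. Choose an even bump $0\le\psi\le1$ supported within distance $\varrho$ of $\pm u_k$, with $\psi(u_k)=1$ and
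\[
\|\psi\|_{H^s}\le C\varrho^{(d-1)/2-s}=C\varrho^{-3/2}.
\]
If $C_1$ is large, \eqref{eq:test} gives $|c_k-\sum_j\psi(\hat w_j)A_j|W_j||\le|c_k|/2$. Since $|A_j|\le|W_j|$, the neurons within $\varrho$ of $\pm u_k$ satisfy $\sum|W_j|^2\ge|c_k|/2$. If $\eps=0$, then $\rho=0$ and the same conclusion holds with $\varrho=0$. In particular $|\phi|\ge c$.

By \eqref{eq:partials}, $\sum_j|W_j|^2\big|V(\hat w_j)-\frac\gamma2A_j/|W_j|\big|^2\le G^2$. So one of these neurons has $|V(\hat w_j)|\le\gamma/2+CG$. Since $V$ is even, we obtain $v_k\in\Sp$ with
\begin{equation}\label{eq:value}
|v_k-u_k|\le\varrho,\qquad|V(v_k)|\le\frac\gamma2+CG,\qquad|V(u_k)|\le\frac\gamma2+CG+C\eps^{5/3}.
\end{equation}

\medskip\noindent
\underline{Step 2: the error.}
Apply Proposition \ref{prop:key} at each $u_k$ with $\delta=1/(2K)$. Use neighborhoods on which $\pm u_k$ is strictly the nearest target direction and $w\cdot u_k\ne0$. For the present $\br$ we obtain cutoffs $\chi^{(k)}$ with disjoint supports, and corresponding operators $E_k$, such that $\sum_k\langle\br,E_k\br\rangle_p\le\eps^2/2$. Define
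\[
\hat c_k=\sum_j\chi^{(k)}(\hat w_j)A_j|W_j\cdot u_k|,\qquad\Pi_j=\sum_k\chi^{(k)}(\hat w_j)u_ku_k^T .
\]
The cutoffs come from fixed finite families, so \eqref{eq:test} with $\psi(w)=\chi^{(k)}(w)|w\cdot u_k|$ gives
\begin{equation}\label{eq:chat}
|\hat c_k-c_k|\le C\eps .
\end{equation}
Let $\nu$ be the direction in parameter space with $A$-components zero and $W$-components $(I-\Pi_j)W_j$. Since $0\preceq\Pi_j\preceq I$, we have $|\nu|\le|\phi|$ and $\phi\cdot\nu\ge0$. The bracket in \eqref{eq:E} vanishes at $w=\pm u$, so the target neurons contribute nothing to $E_k\br$. The derivative of $\bg$ in the direction $\nu$ is therefore
\begin{align*}
\partial_\nu\bg&=\bg-\sum_jA_j(\Pi_jW_j\cdot x)\sign(W_j\cdot x)\\
&=\bg-\sum_k\hat c_k|u_k\cdot x|+\sum_kE_k\br=-\br+\sum_k(c_k-\hat c_k)|u_k\cdot x|+\sum_kE_k\br .
\end{align*}
Using \eqref{eq:value} and \eqref{eq:chat},
\begin{align*}
|\phi|G\ge\nabla F_\gamma\cdot\nu\ge-\langle\br,\partial_\nu\bg\rangle_p
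&=\eps^2-\sum_k(c_k-\hat c_k)\cdot V(u_k)-\sum_k\langle\br,E_k\br\rangle_p\\
&\ge\frac{\eps^2}2-C\eps\big(\gamma+G+\eps^{5/3}\big).
\end{align*}
Decrease $\eps_0$ so that $C\eps_0^{2/3}\le1/8$. Since $C\eps\gamma\le\eps^2/8+2C^2\gamma^2$ and $\eps\le1\le C|\phi|$, we conclude that
\begin{equation}\label{eq:err}
\eps^2\le C|\phi|G+C\gamma^2 .
\end{equation}

\medskip\noindent
\underline{Step 3: the norm.}
Fix $k$ and a vector $e$ from a fixed orthonormal basis of $u_k^\perp$. Fix a smooth tangent field $X$ with $X(-w)=-X(w)$, $X(u_k)=e$, and $X(u_l)=0$ for $l\ne k$. Then
\[
\langle\br,T_X\br\rangle_p=c_k\cdot V'(u_k)e-\sum_j|W_j|\,A_j\cdot V'(\hat w_j)X(\hat w_j).
\]
The left side is $O(\eps^2)$ by Lemma \ref{lem:form}. Since $X(\hat w_j)\perp W_j$, \eqref{eq:partials} bounds the sum by $C|\phi|G$. Thus $|c_k\cdot V'(u_k)e|\le C(|\phi|G+\eps^2)$.

The component of $v_k-u_k$ along $u_k$ is at most $\varrho^2$ in size, and $\eps\varrho^{3/2}=C\eps^2$. So \eqref{eq:taylor} and \eqref{eq:value} give
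\[
c_k\cdot V(u_k)\le c_k\cdot V(v_k)+C(|\phi|G+\eps^2)\le\frac\gamma2|c_k|+C(|\phi|G+\eps^2).
\]
By homogeneity, $W\cdot\nabla_WR=-\langle\br,\bg\rangle_p=\eps^2-\sum_kc_k\cdot V(u_k)$. Since $M\le|W|^2$,
\[
F_\gamma\le\eps^2+\frac\gamma2|W|^2=W\cdot\nabla_WF_\gamma+\sum_kc_k\cdot V(u_k)\le\frac\gamma2B^*+C(|\phi|G+\eps^2).
\]
Together with \eqref{eq:err}, this proves \eqref{eq:grad}.

\medskip\noindent
\underline{Step 4: the recovery error.}
The inequality $2|A_j||W_j\cdot u_k|\le|A_j|^2+(W_j\cdot u_k)^2$ gives $\sum_k|\hat c_k|\le M-D/2$. By \eqref{eq:chat},
\[
M-B^*\ge D/2-C\eps,
\]
which contains the first part of \eqref{eq:coercive}. Each cutoff equals one near $\pm u_k$, so $1-\chi^{(k)}(w)|w\cdot u_k|\le C(1-(w\cdot u_k)^2)$. Hence $|\sum_{j\in I_k}A_j|W_j|-\hat c_k|\le CD$, and
\[
\calE\le C\big((M-B^*)_++\eps\big).
\]
Finally, $2\Delta=\eps^2+\gamma(M-B^*)$. This gives $\gamma(M-B^*)\le2\Delta$, and also $2\Delta\ge\eps^2-C\gamma\eps\ge\eps^2/2-C\gamma^2$. The second part of \eqref{eq:coercive} follows. \qed

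\subsection{Proofs of the convergence results}

\begin{proof}[Proof of Lemma \ref{lem:evol}]
By \eqref{eq:loss}, the loss equals $\lambda^{-1}R(\sqrt\lambda\,\theta)$ up to a term independent of $\theta$. So $\sqrt\lambda\,\dot\theta=-\nabla R(\phi)$, and $\dot\phi=-\nabla R(\phi)-\gamma\phi/2$. The network is 1-homogeneous in each of $a_j$ and $w_j$, so $a_j\cdot\dot a_j=w_j\cdot\dot w_j$. Thus $|w_j|^2-|a_j|^2$ keeps its initial value $1/m$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lazy}]
Fix a small radius $\varrho_0$, and let $\pi_0$ be the normalized measure of a cap of that radius. Let $n_k$ be the number of initial directions in the cap around $u_k$, and let $\Omega_m=\{n_k\ge m\pi_0/2\text{ for all }k\}$. The Chernoff bound gives $\Pr[\Omega_m]\ge1-Ke^{-m\pi_0/8}$.

Write $\lambda=\li$. Set $\bar A_j=c_k/(n_k|W_j(0)|)$ for neurons in the $k$-th cap, and $\bar A_j=0$ otherwise. On $\Omega_m$ we have $|\bar A|^2\le B^2/\lambda$, where $B^2=2\sum_k|c_k|^2/\pi_0$. The field $\bar\bg_t=\sum_j\bar A_j|W_j(t)\cdot x|$ satisfies $\|\bar\bg_0-\ff^*\|_p\le C\varrho_0$. In this proof $C$ does not depend on $\varrho_0$.

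We bound the displacement by the energy argument of \cite{rcx}. As long as $|\phi|\le2\sqrt\lambda$, we have $|\xi|\le\xi_0:=10\zeta\lambda^{3/2}\le1$, and
\[
\dot R=-|\dot\phi|^2+\xi\cdot\dot\phi\le-\frac12|\dot\phi|^2+\frac12\xi_0^2 .
\]
Hence $|\phi(t)-\phi(0)|\le\|\ff^*\|_p+1$ for $t\le1$. Since $|\phi(0)|=\sqrt\lambda$, the bound $|\phi|\le2\sqrt\lambda$ persists on $[0,1]$ when $\lambda$ is large. It follows that
\[
\|\bar\bg_t-\ff^*\|_p\le C(\varrho_0+B/\sqrt\lambda),\qquad\eps(1)^2\le\eps(t)^2+\xi_0^2\qquad(t\le1).
\]
For $\lambda\ge B^2$ we also have $|A-\bar A|\le C$, and so
\[
\frac d{dt}|A-\bar A|^2\le2\langle\br,\bg-\bar\bg_t\rangle_p+C\xi_0\le-\eps^2+\|\ff^*-\bar\bg_t\|_p^2+C\xi_0 .
\]
Integrating over $[0,1]$ gives $\eps(1)^2\le C(\varrho_0^2+B^2/\lambda+\xi_0)$. Choose $\varrho_0$ small, then $\lambda$ large and $\xi_0$ small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:staged}]
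Suppose $\lambda$ is constant from time $t_0$ on and $\eps(t_0)\le\eps_0$. With $G=|\nabla R|$ we have $\dot R=-G^2$, and Theorem \ref{thm:grad} gives $R\le C_0|\phi|G$. While $R>0$,
\[
\frac d{dt}|\phi|\le G=-\frac{\dot R}G\le-C_0|\phi|\frac{\dot R}R .
\]
So $|\phi|R^{C_0}$ is non-increasing. Since $R(t_0)\le1$, we get $\dot R\le-R^{2+2C_0}/(C_0|\phi(t_0)|)^2$, and therefore
\begin{equation}\label{eq:hold}
R(t_0+t)\le\big(C_0^2|\phi(t_0)|^2/t\big)^{1/(1+2C_0)} .
\end{equation}
For $0<a<1$, Cauchy--Schwarz on $[t_0,t_0+at]$ and on $[t_0+at,t_0+t]$ gives
\begin{equation}\label{eq:move}
|\phi(t_0+t)|\le|\phi(t_0)|+\sqrt{at}+\sqrt{tR(t_0+at)} .
\end{equation}

Now let $\tau\to\infty$. All limits below are uniform in $m$ and on $\Omega_m$. Suppose a stage starts with $\eps\le\eps_0$ and $|\phi|^2=o(\tau)$. By \eqref{eq:hold} and \eqref{eq:move}, with $a$ arbitrarily small, it ends with $\eps=o(1)$ and $|\phi|^2=o(\tau)$. By Lemma \ref{lem:lazy} this applies to the first stage, started at time $1$.

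At a switch, $\bg$ is multiplied by a factor in $[\beta,1]$. So $|\phi|$ does not increase, and $\eps$ increases by at most $(1-\beta)\|\ff^*\|_p\le\eps_0/2$. The next stage thus starts under the same conditions. The number of switches is finite and independent of $\tau$. For large $\tau$ the last, infinite stage therefore starts with $\eps\le\eps_0$, and \eqref{eq:hold} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:anneal}]
Write $F=F_{\gamma(t)}(\phi(t))$ and $G=|\nabla F_\gamma|$. The hypotheses make $\zeta\li^{3/2}$ and $\gamma_1$ small. Lemma \ref{lem:lazy} gives $F(1)\le\eps_0^2/16+\gamma_1\li\le\eps_0^2/8$.

Consider a time $t>1$ at which $F\le\eps_0^2/2$ and $\Delta\ge C_2\gamma^2$, where $C_2\ge1+2C_0$ is a large constant. Then $\eps\le\eps_0$ and $\gamma^2\le\Delta\le1$. Theorem \ref{thm:grad} and the definition of $\Delta$ give
\[
\Delta\le2C_0|\phi|G,\qquad|\phi|^2\le2B^*+4\Delta/\gamma .
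\]
By \eqref{eq:pert},
\[
|\phi||\xi|\le C\zeta(1+\Delta/\gamma)^2\le C(\zeta/\gamma^2)\Delta .
\]
Hence $|\xi|\le G/2$ when $\zeta/\gamma^2$ is small enough, and
\begin{equation}\label{eq:descent}
\nabla F_\gamma\cdot\dot\phi\le-G^2/2\le-2c_1\Delta\min\{\Delta,\gamma\},
\end{equation}
where $c_1>0$ does not depend on $C_2$.

If $\eps_0^2/4\le F\le\eps_0^2/2$, then $\Delta\ge\eps_0^2/8\ge C_2\gamma^2$ because $\gamma_1$ is small. At such times $\dot F=\nabla F_\gamma\cdot\dot\phi+\dot\gamma M/2\le0$. Thus $F\le\eps_0^2/4$ for all $t\ge1$. In particular $\phi$ is bounded on finite intervals, and Theorem \ref{thm:grad} applies at all times $t\ge1$.

When $\Delta\ge C_2\gamma^2$, \eqref{eq:smooth} and \eqref{eq:coercive} give
\[
\frac{\dot\gamma}2(M-B^*)\le C\gamma^3\eps\le C\gamma^3\sqrt\Delta\le c_1\Delta\min\{\Delta,\gamma\},
\]
provided $C_2$ is large. Adding \eqref{eq:descent} yields $\dot\Delta\le-c_1\Delta\min\{\Delta,\gamma\}$. Put $y=\Delta/\gamma^2$, and take both $C_2$ and $1/\gamma_1$ at least $4/c_1$. Then
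\begin{equation}\label{eq:y}
\dot y\le-c_1\gamma^2y\min\{y,1/\gamma\}+2\gamma^2y\le-\frac{c_1}2\gamma^2y\min\{y,1/\gamma_1\}\qquad\text{whenever }y\ge C_2 .
\end{equation}
So $\max\{y,C_2\}$ is non-increasing.

From \eqref{eq:smooth}, $\gamma(t)^{-2}\le\gamma_1^{-2}+2t$, so $\gamma\ge\gamma_1/2$ on $[1,\gamma_1^{-2}]$. Initially $y(1)\le\gamma_1^{-2}$, and we may assume $1/\gamma_1\ge C_2$. By \eqref{eq:y}, $y\le1/\gamma_1$ from time
\[
1+\frac{8}{c_1\gamma_1}\log\frac1{\gamma_1}\le\frac{\gamma_1^{-2}}2
\]
on. During the rest of the interval, $1/y$ increases at rate at least $c_1\gamma_1^2/8$ as long as $y\ge C_2$. Therefore $y\le\max\{C_2,16/c_1\}$ at time $\gamma_1^{-2}$, and at all later times. By \eqref{eq:coercive}, $\eps^2+\gamma\calE\le C\gamma^2$ at these times.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:conc}]
Let $\hat R(\phi)=\lambda\hat L_\lambda(\theta)$, and let $\hat\E$ denote the sample average. The proof of Lemma \ref{lem:evol} applies to $\hat R$ and gives \eqref{eq:cons}. It remains to bound $\xi=\nabla R-\nabla\hat R$. With $\Phi(z)=\erf(z/\sqrt2)$,
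\begin{align*}
\nabla_{A_j}\hat R&=|W_j|\,\hat\E\big[(\bg-\bs_q)|\hat w_j\cdot x|-\hat w_j\Phi(\hat w_j\cdot x/b)\big],\\
\nabla_{W_j}\hat R&=\hat\E\big[A_j\cdot(\bg-\bs_q)\sign(\hat w_j\cdot x)\,x-A_j\Phi(\hat w_j\cdot x/b)\big]\\
&\qquad-b^{-1}(A_j\cdot\hat w_j)(I-\hat w_j\hat w_j^T)\,\hat\E\big[\Phi'(\hat w_j\cdot x/b)\,x\big].
\end{align*}
Expand $\bg=\sum_lA_l|W_l||\hat w_l\cdot x|$, where $\sum_l|A_l||W_l|\le|\phi|^2/2$. Replacing $\hat\E$ by $\E_p$ then changes the gradient by at most $Cb^{-1}\Xi\,|\phi|(1+|\phi|^2)$. Here $\Xi$ is the supremum of $|\hat\E-\E_p|$, over $w,v\in\Sp$, on the coordinates of
\[
|v\cdot x||w\cdot x|,\quad|v\cdot x|\sign(w\cdot x)x,\quad\bs_q|w\cdot x|,\quad\sign(w\cdot x)\bs_qx^T,\quad\Phi(w\cdot x/b),\quad\Phi'(w\cdot x/b)x .
\]
These classes are built by finitely many sums and products from fixed functions and monotone functions of linear forms. They have polynomial uniform covering numbers, independently of $b$, for the envelope $H=C(1+|x|^2+|\bs_q|^2)\in L^2(p)$. The maximal inequality \cite[Theorem 2.14.1]{vw} bounds the expected supremum over such a class by $C\|H\|_p/\sqrt n$.

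Almost surely, each hyperplane through the origin contains at most $d-1$ samples. The choice of $\sign(0)$ therefore changes $\Xi$ by at most $(d/n)\max_iH(x_i)$, whose mean is at most $d\|H\|_p/\sqrt n$. By Markov's inequality, $\Xi\le C/(\delta\sqrt n)$ with probability at least $1-\delta$.

Let $p_b=p*N(0,b^2I)$. Integration by parts gives $\E\hat R-R=\int\bg\cdot(\nabla p_b-\nabla p)\,dx$ up to a constant. The gradient of this term has norm at most $|\phi|\int|x||\nabla p_b-\nabla p|\,dx$. For $z\sim N(0,I)$,
\[
\nabla p_b(x)-\nabla p(x)=\frac12\E\big[\nabla p(x+bz)+\nabla p(x-bz)-2\nabla p(x)\big],
\]
so Assumption \ref{a:n} bounds the integral by $Cb^2$. Altogether $\zeta\le C/(\delta b\sqrt n)+Cb^2\le C\delta^{-1}n^{-1/3}$.
\end{proof}

\subsection{Proofs of the applications}

\begin{proof}[Proof of Corollary \ref{cor:gof}]
We have $|T_q\bg|\le M(1+|x||\bs_q|)$ and $M\le B^*+C\gamma$. So $T_q\bg$ has variance at most $C$ under both $p$ and $q$. Its mean under $q$ is zero, and by Chebyshev's inequality the threshold is at most $C/\sqrt{\alpha n_{\rm GoF}}$. Its mean under $p$ is $\langle\ff^*,\bg\rangle_p\ge\|\ff^*\|_p^2/2$, once the constant $c$ in Theorem \ref{thm:sample} is small enough. A second use of Chebyshev's inequality gives the claim.
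\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:kernel}]
Let $\mathcal H'$ be the span of the coordinates of the fields in $\mathcal H$, so $\dim\mathcal H'\le Nd$. Taking inner products with $u$ shows that the distance from $\ff_u^*$ to $\mathcal H$ is at least half the distance from $|u\cdot x|$ to $\mathcal H'$. The mean square of the latter is at least the sum of all but the $Nd$ largest eigenvalues of the second-moment operator of the random function $|u\cdot x|$. By \eqref{eq:eig}, these eigenvalues are of order $\ell^{-d-2}$ with multiplicity of order $\ell^{d-2}$, for even $\ell$. The tail beyond degree $L\asymp N^{1/(d-1)}$ is of order $L^{-3}$.
\end{proof}

\appendix
\section{Auxiliary facts on pseudodifferential operators}\label{app}

All operators are scalar classical pseudodifferential operators on $\Sp$. A covector $\eta$ at $w$ is identified with a vector of $\R^d$ orthogonal to $w$. An operator of order $a$ maps $H^z$ boundedly to $H^{z-a}$. Principal symbols multiply under composition and are conjugated under taking adjoints. The principal symbol of a commutator is $-i$ times the Poisson bracket. Facts (F1)--(F3) can be found in \cite[Chapters XII, VIII and II]{taylor81}, respectively.

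\begin{enumerate}
\item[(F1)] \emph{Functional calculus.} The operator $\mathsf N=(-\Delta_\Sp+(d-2)^2/4)^{1/2}-(d-2)/2$ has order one and principal symbol $|\eta|$. If $\psi$ is a classical symbol on $\R$ with $\psi(\ell)\sim\psi_\infty\ell^a$ as $\ell\to+\infty$, then $\psi(\mathsf N)$ has order $a$ and principal symbol $\psi_\infty|\eta|^a$. By Stirling's expansion this applies to the ratio of Gamma functions in \eqref{eq:eig}. We assign that ratio any nonzero real value at $\ell=1$, which does not affect even distributions.

\item[(F2)] \emph{Egorov's theorem.} If $T$ has order $a$, so does $e^{\pm it\mathsf N}Te^{\mp it\mathsf N}$. Its principal symbol is that of $T$ composed with the unit-speed geodesic flow, run for time $t$ in one of the two directions. At $t=\pi/2$ this flow takes the base point of $(w,\eta)$ to $\pm\eta/|\eta|$.

\item[(F3)] \emph{G{\aa}rding's inequality.} If $T$ is self-adjoint of order $2a$ with a strictly positive principal symbol, then $\langle T\rho,\rho\rangle\ge-C_T\|\rho\|_{H^{a-1/2}}^2$ for all $\rho\in H^a$.

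\item[(F4)] \emph{Calder\'on's commutator estimate} \cite{cm}, \cite[Section 3.6]{taylor91}. If $T$ has order one and $\varpi$ is Lipschitz, then $\|[T,\varpi]r\|_{L^2}\le C_T\|\varpi\|_{\rm Lip}\|r\|_{L^2}$.
\end{enumerate}

\end{document}
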